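# The Price of Normalization: Tight Limits on Local Work under Data Imbalance in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients in Federated Learning (FL) run local epochs on datasets of different sizes, plain averaging optimizes the wrong objective. FedNova corrects this by rescaling the returned updates, and FedShuffle by rescaling the local step sizes. Horváth et al. (2022) showed that FedShuffle with momentum variance reduction beats non-local methods: the smoothness constant $L$ in its non-convex rate is replaced by the Hessian similarity $\delta$. They left open whether FedNova can do the same.

We show that it cannot, and we determine the loss. If dataset sizes differ by a relative amount $\rho$, every constant tuning of FedNova has worst-case error $\Omega(\rho^2LF/R)$ after a large number $R$ of rounds, where $F$ is the initial gap. This holds for every cohort size, even with identical clients and exact gradients. With one client per round we prove an upper bound in which $\delta$ becomes $\delta+\bar\rho^2L$, where $\bar\rho$ is the largest relative difference. The imbalance that FedNova tolerates is therefore of order $\sqrt{\delta/L}$. With two clients that both participate, the tight dependence on $\rho$ is linear rather than quadratic.

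## 1 Introduction

We study the FL problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\sum_{i=1}^n w_if_i(x)\Big],\qquad f_i=\frac1{N_i}\sum_{j=1}^{N_i}f_{ij},\qquad w_i=\frac{N_i}{\sum_lN_l}.\tag{1}$$

Client $i$ holds $N_i$ samples, so it takes $EN_i$ steps when it runs $E$ epochs. Larger clients move further, and plain averaging gives them too much weight. This is the *objective inconsistency* identified by Wang et al. (2020a). Their method, FedNova, keeps a common local step size and divides each update by its number of steps. FedShuffle (Horváth et al., 2022) divides the local step size instead.

The two corrections agree to first order in the step size. They can differ substantially only when local runs are long, which is also when local work saves communication. In that regime, with momentum variance reduction (MVR), one client per round and $E\ge L/\delta$, Horváth et al. bound the average squared gradient norm of FedShuffle by

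$$\mathcal O\left(\frac{\delta^{2/3}F^{2/3}(G^2+\sigma^2)^{1/3}}{R^{2/3}}+\frac{\delta F+G^2}{R}\right).\tag{2}$$

Here $G$ and $\sigma$ measure gradient variance across and within clients. The bound does not involve $L$. Their Section 5.1 leaves open whether FedNova with MVR admits a similar bound. Their Remark E.2 favors FedShuffle by comparing sufficient step size conditions, which does not rule out a better analysis of FedNova.

We settle the comparison with lower and upper bounds, summarized in Table 1.

**Table 1.** Worst-case error under the best constant tuning, in units of $LF/R$, for identical clients and large $R$. The imbalance measures $\rho\le\bar\rho$ are defined in Section 4.1.

| Method | Participation | Error |
|---|---|---|
| FedShuffle | one client per round | $\Theta(1/E)$ |
| FedShuffle, server step size $\eta_g\in[\frac12,2]$ | one client per round | $\Theta((\eta_g-1)^2+1/E)$ |
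| FedNova | any cohort size | $\Omega(\rho^2+1/E)$ |
| FedNova | one client per round | $\mathcal O(\bar\rho^2+1/E)$ |
| FedNova | $n=2$, full participation | $\Theta(\rho+1/E)$ |

**Contributions.**

- **A lower bound for update rescaling.** Theorem 5.1 covers FedNova, server step sizes, and all consistent mixtures of update scaling and step size scaling. It holds for arbitrary dataset sizes, with universal constants. Under constant imbalance, FedNova gains at most a constant factor over gradient descent, whereas FedShuffle gains a factor of $E$.
- **A matching guarantee.** Theorem 5.2 analyzes rescaled updates with MVR, random reshuffling and heterogeneous data. Together, the two theorems locate the imbalance at which FedNova loses the rate (2).
- **A different exponent under averaging.** Theorem 5.4 gives the tight rate for two fully participating clients of any unequal sizes. For nearly equal sizes, using both clients is worse than sampling one.

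## 2 Related Work

**Unequal local work.** The lower bound of Wang et al. (2020a) concerns the bias of plain averaging. It vanishes for FedNova and for identical clients. Step size scaling also appears in FedLin (Mitra et al., 2021). We know of no earlier lower bound that separates the two corrections.

**Local steps under Hessian similarity.** Karimireddy et al. (2020), Patel et al. (2022) and Jiang et al. (2024) obtain non-convex rates governed by $\delta$ by continuing from a single client's model. Jiang et al. also note that averaging may be worse than selecting one model. Luo et al. (2025) analyze averaging under weak convexity. Tovmasyan et al. (2026) prove matching upper and lower bounds for a client-selection variant of SCAFFOLD with constant step sizes. These works do not address normalization of unequal local work. Our hard instances have $\delta=0$, so lower bounds driven by heterogeneity do not apply to them.

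**Server step sizes.** With a single client, rescaling the update gives Lookahead (Zhang et al., 2019), which reaches stationary points for suitable step sizes (Wang et al., 2020b). For convex losses and identical clients, Khaled et al. (2025) allow arbitrarily long local runs whenever the server step size is at most one. Theorem 5.1 shows that without convexity, every fixed server step size other than one limits the length of a run. Charles and Rush (2022) construct closed orbits of the server dynamics from two different non-convex losses.

**Techniques.** Splitting a lower bound into step size regimes is standard; see Glasgow et al. (2022). Our main instance borrows the tilted periodic potential used in models of ratchets (Reimann, 2002). The upper bound uses the momentum recursion of Cutkosky and Orabona (2019), as adapted by Karimireddy et al. (2020) and Horváth et al. (2022), and the reshuffling estimate of Mishchenko et al. (2020).

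## 3 Notation and Assumptions

**Assumption 3.1.** Each $f_{ij}$ is $L$-smooth, and $f(x^0)-\inf f\le F$.

**Assumption 3.2.** Each $f_i-f$ is $\delta$-smooth, and for all $x$ and $i$,

$$\sum_lw_l\|\nabla f_l(x)-\nabla f(x)\|^2\le G^2,\qquad \frac1{N_i}\sum_j\|\nabla f_{ij}(x)-\nabla f_i(x)\|^2\le\sigma_i^2.$$

These are the assumptions behind (2), with $\sigma^2=\sum_iw_i\sigma_i^2/N_i$.

An instance is *homogeneous* if it satisfies Assumption 3.1 and $f_{ij}=f$ for all $i,j$. It then satisfies Assumption 3.2 for all $\delta,G,\sigma_i\ge0$. All of our hard instances are homogeneous and infinitely differentiable.

A *sampling* is an i.i.d. sequence of random probability vectors $\lambda^r\in\mathbb R^n$ with mean $w$. Full participation is $\lambda^r=w$. Drawing $b$ clients from $w$ and giving each draw weight $1/b$ is another example. We call the case $b=1$ *one client per round*.

We write $K=EN_{\max}$. The constants $c,C$ and those hidden in $\mathcal O,\Omega,\Theta$ are universal.

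## 4 Consistent Local Methods

Let client $i$ use a step size $\eta_i\in(0,2/L]$, and call $T_i=\eta_iEN_i$ its *local time*. If the server multiplies its update by $\gamma_i>0$, then for small step sizes $f_i$ receives weight proportional to $w_i\gamma_iT_i$ (Horváth et al., 2022, Appendix E). Consistency with (1) therefore means that $\gamma_iT_i$ equals a common *effective step size* $S$.

> **Algorithm 1.** Input: $x^0$, $E$, step sizes $\eta_i$ and $S$, and $a\in(0,1]$. Set $\gamma_i=S/T_i$. Let $m^0$ be the average of $\nabla f_i(x^0)$ over $R$ independent draws $i\sim w$. For $r=0,1,\dots$:
>
> 1. Draw $\lambda^r$. If $r\ge1$, set
> $$m^r=\sum_i\lambda_i^r\nabla f_i(x^r)+(1-a)\Big(m^{r-1}-\sum_i\lambda_i^r\nabla f_i(x^{r-1})\Big).$$
> 2. Each client with $\lambda_i^r>0$ starts at $y_{i,0}^r=x^r$ and runs $E$ independently reshuffled epochs of
> $$y\leftarrow y-\eta_i\big(\nabla f_{ij}(y)+(1-a)(m^r-\nabla f_{ij}(x^r))\big).$$
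> Its model after $e$ epochs is $y_{i,e}^r$.
> 3. Set $x^{r+1}=x^r+\sum_i\lambda_i^r\gamma_i(y_{i,E}^r-x^r)$.

FedShuffle with server step size $\eta_g$ is the case $\gamma_i\equiv\eta_g$, with $\eta_g=1$ by default. FedNova is the case $\eta_i\equiv\eta$. There the free parameter $S$ accounts for both the effective number of steps and the server step size.

The momentum and its initialization are those of Horváth et al., and $a=1$ turns MVR off. On a homogeneous instance, $m^r=\nabla f(x^r)$ by induction, so every local step is a gradient step on $f$. Our lower bounds thus hold with or without MVR.

We use the error measure of (2), extended to cohorts:

$$\mathcal E_R=\frac1{RE}\sum_{r=0}^{R-1}\sum_{e=0}^{E-1}\mathbb E\Big[\sum_i\lambda_i^r\|\nabla f(y_{i,e}^r)\|^2\Big].$$

### 4.1 Measuring Imbalance

Let $I,I'$ be independent clients drawn from $w$. Define

$$\rho=\sup_{0<t\le1}t\,\Pr\left[\frac{|N_I-N_{I'}|}{N_I+N_{I'}}\ge t\right],\qquad \bar\rho=\frac{N_{\max}-N_{\min}}{N_{\max}+N_{\min}}.$$

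We always have $\rho\le\bar\rho$. The two have the same order when the spread is not caused by a few outliers. Examples are two sizes that each hold a constant share of the data, evenly spaced sizes, and all profiles with $\rho=\Omega(1)$.

We measure the amount of rescaling that a method applies by

$$\rho_\gamma=\sup_{0<t\le1}t\,\Pr\big[|1/\gamma_I-1|\ge t\big].$$

For FedShuffle, $\rho_\gamma=\min\{1,|1/\eta_g-1|\}$. For FedNova, $1/\gamma_i$ is proportional to $N_i$. Any $X,X'\in(1-t,1+t)$ satisfy $|X-X'|<t(X+X')$, so a union bound gives

$$\rho_\gamma\ge\rho/2\qquad\text{for every tuning of FedNova.}\tag{3}$$

### 4.2 The Cost of Rescaling

The following intuition is not used in the proofs. A local run of time $T$ with gradients of size $\epsilon$ travels a distance $T\epsilon$ and lowers the loss by $T\epsilon^2$. If its path is curved, multiplying the update by $1\pm\rho$ leaves the path by about $\rho T\epsilon$. This can raise the loss by $L\rho^2T^2\epsilon^2$, which exceeds the decrease once $LT\rho^2\gg1$.

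One bad round is not enough for a lower bound, because the next client could simply return to the path. We construct a helical valley in which the return motion lifts an additional coordinate, and a periodic barrier keeps that coordinate from falling back. Displacements of either sign then accumulate.

## 5 Lower Bounds and Convergence Guarantees

A tuning that violates

$$\sum_iw_i\gamma_i\min\{1,LT_i\}\le6\tag{4}$$

already diverges in mean square on a quadratic (Lemma A.1). Our main result shows that non-convex functions impose a much stronger restriction.

**Theorem 5.1.** *Consider any dataset sizes, any sampling, and any parameters of Algorithm 1 with $\rho_\gamma>0$.*

*(a) Suppose that (4) holds and $LS\ge C/\rho_\gamma^2$. Then there is a homogeneous instance in $\mathbb R^4$ on which, with probability at least $1/2$, $f(x^r)\to\infty$ and every local iterate $y$ of every round satisfies*
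$$\|\nabla f(y)\|^2\ge c\rho_\gamma^4LF/K.$$

*(b) Without either hypothesis of (a), for every $R\ge K/\rho_\gamma^2$ there is a homogeneous instance with*
$$\mathcal E_R\ge c\Big(\rho_\gamma^2+\frac1E\Big)\frac{LF}{R}.$$

Part (a) restricts the effective step size $S$. Taking more and smaller local steps does not avoid it, and neither does returning the best iterate.

### 5.1 When FedNova Improves upon Non-Local Methods

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold, with one client per round. Fix any $\gamma_i\ge1/2$, and put $\varepsilon=\min\{1,\max_i|\gamma_i-1|\}$. There are $S$ and $a$ such that Algorithm 1 with $\eta_i=S/(\gamma_iEN_i)$ satisfies*

$$\mathcal E_R=\mathcal O\left(\frac{F^{2/3}(\delta^2G^2+L^2\sigma^2/E^2)^{1/3}}{R^{2/3}}+\frac{G^2}{R}+\frac{(\delta+L/E+\varepsilon^2L)F}{R}\right).$$

Taking $\gamma_i\equiv1$ and $E\ge L/\delta$ recovers (2). Taking $\gamma_i=N_{\max}/N_i$ gives FedNova, with $\varepsilon=\min\{1,2\bar\rho/(1-\bar\rho)\}\le3\bar\rho$.

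Let $\mathcal E_R^\star$ be the infimum, over tunings of FedNova, of the supremum of $\mathcal E_R$ over homogeneous instances. The two theorems and (3) give the following answer to the question of Horváth et al.

**Corollary 5.3.** *With one client per round, $\rho>0$ and $R\ge4K/\rho^2$,*

$$c\Big(\rho^2+\frac1E\Big)\frac{LF}{R}\le\mathcal E_R^\star\le C\Big(\bar\rho^2+\frac1E\Big)\frac{LF}{R}.$$

*For $E\ge L/\delta$, FedNova with MVR satisfies the guarantee (2) if $\bar\rho=\mathcal O(\sqrt{\delta/L})$, and only if $\rho=\mathcal O(\sqrt{\delta/L})$.*

The necessity follows by taking $G=\sigma=0$ in (2). For example, if one of two clients holds twice as much data as the other, the error is $\Theta(LF/R)$ for FedNova and $\Theta(LF/(ER))$ for FedShuffle.

The theorems also show how far (2) extends for FedShuffle itself. It was stated for $\eta_g=1$, and for small $\delta/L$ it holds exactly when $|\eta_g-1|=\mathcal O(\sqrt{\delta/L})$.

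### 5.2 Full Participation

One might expect averaging to cancel the errors from stretching some updates and shrinking others. In the worst case it increases the cost of imbalance.

**Theorem 5.4.** *Consider FedNova with $n=2$, $N_1<N_2$ and full participation.*

*(a) If $L\eta E\min\{N_1,N_2-N_1\}\ge C$, there is a homogeneous instance in $\mathbb R^2$ with $\|\nabla f(x^0)\|^2\ge cLF$ on which $x^r=x^0$ for all $r$ and all $S$.*

*(b) For every $R\ge E$,*
$$\mathcal E_R^\star=\Theta\Big(\Big(\rho+\frac1E\Big)\frac{LF}{R}\Big).$$

Smoothness always gives $\|\nabla f(x^0)\|^2\le2LF$, so the fixed point in (a) has a gradient of the largest possible order. If $N_2\le2N_1$, then $\rho\ge\frac49\bar\rho$ and Corollary 5.3 is tight. For these clients, imbalance costs $\Theta(\rho^2)$ when one is sampled and $\Theta(\rho)$ when both are used.

## 6 Conclusion

Update scaling and step size scaling remove the same bias, but update scaling limits the benefit of local work on non-convex problems. The limit is quadratic in the imbalance for one client per round, and linear for two fully participating clients.

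Our lower bounds concern parameters that are constant across rounds, local step sizes at most $2/L$, and the stated ranges of $R$. We do not claim that the terms involving $G$ and $\sigma$ in Theorem 5.2 are optimal. Time-varying schedules, profiles with $\rho\ll\bar\rho$, and the exact exponent for general cohorts remain open.

# Appendix

## A Technicalities

### A.1 Elementary Instances

Replacing $f(x)$ by $\ell^2f(x/\ell)$ and $x^0$ by $\ell x^0$ preserves the smoothness constant and multiplies all iterates by $\ell$. It multiplies the initial gap and all squared gradient norms by $\ell^2$. We call this operation *dilation*.

Fix a $C^\infty$ function $\chi$ with $\chi(t)=t$ for $t\ge-1$, and with $\chi\ge-2$, $0\le\chi'\le1$ and $|\chi''|\le2$ everywhere.

**Lemma A.1 (quadratic instance).** *There is a homogeneous instance with $\mathcal E_R\ge LF/(RE)$. If (4) fails, it has $\mathcal E_R\ge LF/E$.*

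*Proof.* Take $f(x)=Lx^2/4$ with $f(x^0)=F$, so that $f'(x^0)^2=LF$. The term $r=e=0$ gives the first claim.

Each round multiplies $x^r$ by an independent factor with mean
$$1-\sum_iw_i\gamma_i\big(1-(1-\eta_iL/2)^{EN_i}\big).$$
We have $1-(1-\eta_iL/2)^{EN_i}\ge1-e^{-LT_i/2}\ge\frac13\min\{1,LT_i\}$. If (4) fails, the mean is below $-1$. Then $\mathbb E[(x^r)^2]\ge(\mathbb Ex^r)^2\ge(x^0)^2$, and the terms with $e=0$ give the second claim. ∎

**Lemma A.2 (linear instance).** *There is a homogeneous instance with $\mathcal E_R=F/(2W)$, where $W=RS+\max_iT_i+2/L$.*

*Proof.* Put $\epsilon^2=F/(2W)$, $f(x)=\epsilon^2W\chi(x/(\epsilon W))$ and $x^0=0$. This function is $(2/W)$-smooth, has gap at most $F$, and has slope $\epsilon$ on $[-\epsilon W,\infty)$. By induction, $x^r=-rS\epsilon$ for $r\le R$, and all local iterates of the first $R$ rounds lie in this half-line. ∎

### A.2 Descent and Variance Bounds

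**Lemma A.3 (displaced endpoint).** *Let $\tilde f$ be $L$-smooth and $\tau\le1/L$. For $0\le j<k$, let $y_{j+1}=y_j-\tau d_j$ with $d_j=\nabla\tilde f(y_j)+\xi_j$. Put*
$$T=k\tau,\qquad P=\frac1k\sum_j\|d_j\|^2,\qquad \Xi=\frac1k\sum_j\|\xi_j\|^2.$$

*(a) If $\|x^+-y_k\|\le\varepsilon T\sqrt P$ and $\varepsilon^2(1+LT)\le1/400$, then $\tilde f(x^+)\le\tilde f(y_0)-TP/8+2T\Xi$.*

*(b) If $x^+=y_0+(S/T)(y_k-y_0)$ with $LT\le1/4$ and $LS\le1/2$, then $\tilde f(x^+)\le\tilde f(y_0)-SP/4+S\Xi$.*

*Proof.* (a) Summing the smoothness inequality over the steps gives
$$\tilde f(y_k)-\tilde f(y_0)\le-TP/2+T\sqrt{P\Xi}.$$
Let $l=\min\{k,\lfloor1/(L\tau)\rfloor\}$, so that $k/l\le\max\{1,2LT\}$. For $k-l\le j<k$, Cauchy–Schwarz gives $L\|y_k-y_j\|\le L\tau\sqrt{lkP}\le\sqrt{LTP}$. The average of $\|\nabla\tilde f(y_j)\|$ over these indices is at most $\sqrt{k/l}\,(\sqrt P+\sqrt\Xi)$. Hence
$$\|\nabla\tilde f(y_k)\|\le3\sqrt{1+LT}\,(\sqrt P+\sqrt\Xi).$$
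Smoothness now yields $\tilde f(x^+)-\tilde f(y_k)\le\frac3{20}T(P+\sqrt{P\Xi})+\frac1{800}TP$. Add the two estimates and use $\frac{23}{20}\sqrt{P\Xi}\le P/5+2\Xi$.

(b) We have $\|\nabla\tilde f(y_0)-d_j\|\le LT\sqrt P+\|\xi_j\|$ and $\|x^+-y_0\|\le S\sqrt P$. Therefore
$$\tilde f(x^+)-\tilde f(y_0)\le-S(1-LT-LS/2)P+S\sqrt{P\Xi}\le-SP/4+S\Xi.\qquad∎$$

The next estimate is essentially that of Mishchenko et al. (2020).

**Lemma A.4 (one epoch).** *Let $\tilde f$ be the average of $N$ functions that are $L$-smooth and whose gradients have variance at most $\tilde\sigma^2$. If $L\tau\le1/2$, a reshuffled epoch from $y$ with step size $\tau/N$ ends at $y-\tau(\nabla\tilde f(y)+\xi)$, where*
$$\mathbb E\|\xi\|^2\le4L^2\tau^2\big(\|\nabla\tilde f(y)\|^2+\tilde\sigma^2/N\big).$$

*Proof.* Let $\pi$ be the permutation, let $z_0,\dots,z_{N-1}$ be the inner iterates, and put $V=\frac1N\sum_j\|z_j-y\|^2$. Smoothness gives $\|\xi\|^2\le L^2V$ and
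$$\|z_j-y\|\le\tau\Big\|\frac1N\sum_{l<j}\nabla\tilde f_{\pi_l}(y)\Big\|+L\tau\sqrt V.$$
Draws without replacement are non-positively correlated, so the norm on the right has second moment at most $Q=\|\nabla\tilde f(y)\|^2+\tilde\sigma^2/N$. Thus $\mathbb EV\le2\tau^2Q+2L^2\tau^2\mathbb EV$, which gives $\mathbb EV\le4\tau^2Q$. ∎

## B Lower Bound for Update Rescaling (Proof of Theorem 5.1)

We identify $\mathbb R^2$ with $\mathbb C$. The imaginary unit is $\mathbf i$, and $\langle\cdot,\cdot\rangle$ is the real inner product.

### B.1 The Hard Function

Fix $0<\alpha\le1/100$ and $0<\beta\le1$. For $x=(h,s,z)\in\mathbb R\times\mathbb R\times\mathbb C$, define

$$v=z-e^{\mathbf is},\qquad\psi=\sqrt{|v|^2+\beta^2},\qquad u=h+\alpha s+\psi,$$

$$H(x)=h+2\psi+\tfrac74\beta\sin(u/\beta).$$

Here $v$ is the offset from the helix $z=e^{\mathbf is}$. The sine term keeps $u$ nearly constant during a local run, so a decrease in $\psi$ forces an increase in $h$.

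**Lemma B.1.** *Everywhere, $\alpha/2\le\|\nabla H\|\le7$, $\|\nabla^2H\|\le19/\beta$, and $H\ge h+|v|/4$.*

*Proof.* Put $q=\frac74\cos(u/\beta)$ and $\omega=\mathbf ie^{\mathbf is}$. Then
$$\partial_hH=1+q,\qquad\partial_sH=\alpha q-(2+q)\frac{\langle v,\omega\rangle}{\psi},\qquad\nabla_zH=(2+q)\frac v\psi.\tag{5}$$
These formulas give $\|\nabla H\|\le7$ and the identity
$$\partial_sH+\langle\omega,\nabla_zH\rangle-\alpha\,\partial_hH=-\alpha.\tag{6}$$
By Cauchy–Schwarz, (6) implies $\|\nabla H\|\ge\alpha/2$.

The chain rule gives $\|\nabla\psi\|\le\sqrt2$, $\|\nabla u\|\le2$ and $\|\nabla^2\psi\|\le2/\beta+1\le3/\beta$. The Hessian bound follows from
$$\nabla^2H=(2+q)\nabla^2\psi-\frac7{4\beta}\sin(u/\beta)\nabla u\nabla u^\top.$$
Finally, $\beta\le\psi$ gives $H\ge h+\psi/4$. ∎

**Lemma B.2 (one local run).** *There is a universal $c_0>0$ with the following property. Let $\alpha\le c_0$, and run $k$ gradient steps on $H$ from any point, with step size $\tau\le c_0\beta$. Put*
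$$t=k\tau,\qquad A=\min\{|v_0|,t\},\qquad B=\min\{\beta,t\}+\alpha^2t.$$
*Then*
$$|v_k-v_0|+|s_k-s_0-\alpha t/2|=\mathcal O(A+B),\qquad h_k-h_0\ge A/40-\mathcal O(B).$$

*Proof.* We write $\Delta$ for the change in one step. The hidden constants do not depend on $c_0$, which we take sufficiently small.

*Step 1: $u$ is confined.* By (5) and Taylor's theorem,
$$\Delta u=-\tau\big[1+q+(2+q)\|\nabla\psi\|^2+\mathcal O(\alpha+\tau/\beta)\big].$$
The bracket is positive when $q\ge0$. When $q\le-1.7$, it is at most $-0.7+0.6+\mathcal O(c_0)<0$.

Each of these conditions on $q$ holds on intervals of $u$ of length at least $0.4\beta$, repeated with period $2\pi\beta$. Since $|\Delta u|\le14\tau<0.4\beta$, the sequence cannot pass upward through the top of an interval of the first kind. Nor can it pass downward through the bottom of one of the second kind. Hence
$$|u_j-u_0|\le\min\{2\pi\beta,14t\}=\mathcal O(B)\qquad(j\le k).\tag{7}$$

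*Step 2: $v$ contracts.* Put $p=|v|/\psi$. By (5), $|\Delta s|\le4\tau(\alpha+p)$, and
$$\Delta v=\Delta z-\omega\Delta s+\mathcal O(|\Delta s|^2)=-\frac{\tau(2+q)}\psi\big(v+\langle v,\omega\rangle\omega\big)+\tau\alpha q\omega+\mathcal O(|\Delta s|^2).\tag{8}$$
The map $v\mapsto v+\langle v,\omega\rangle\omega$ is symmetric with eigenvalues $1$ and $2$. Also $\frac14\le2+q\le\frac{15}4$ and $\tau/\psi\le c_0$. Therefore
$$\Delta|v|\le-\tau p/5+2\tau\alpha,\qquad|\Delta v|=\mathcal O(\tau(\alpha+p)).$$
This leaves two cases for a step:

- If $p>20\alpha$, then $|v|$ decreases by at least $\tau p/10$.
- If $p\le20\alpha$, then $|v|=\beta p/\sqrt{1-p^2}\le40\alpha\beta$, and the next value of $|v|$ is at most $41\alpha\beta$.

Let $k_1$ be the first index with $p\le20\alpha$, or $k$ if there is none. Then $\sum_{j<k_1}\tau p_j\le\min\{10|v_0|,t\}\le10A$. Before $k_1$, each of $\tau\alpha$, $|\Delta s|$ and $|\Delta v|$ is $\mathcal O(\tau p)$. Thus
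$$\alpha k_1\tau+|s_{k_1}-s_0|+|v_{k_1}-v_0|=\mathcal O(A).\tag{9}$$

*Step 3: $s$ then advances at speed $\alpha/2$.* If $k_1=k$, then (9) proves the first claim. Otherwise $|v|\le41\alpha\beta$ from index $k_1$ on, so $|\Delta s|$ and $|\Delta v|$ are $\mathcal O(\tau\alpha)$. Between $k_1$ and $k$, the net changes of $v$, $\psi$ and $\alpha s$ are therefore $\mathcal O(B)$. By (7), so is the net change of $h=u-\alpha s-\psi$.

Combining (6) with the first equality in (8) gives
$$2\Delta s=\tau\alpha+\alpha\Delta h-\langle\omega,\Delta v\rangle+\mathcal O(\tau^2\alpha^2).$$
The sum of $\langle\omega,\Delta v\rangle$ over $k_1\le j<k$ is $\mathcal O(t)$. By summation by parts, it also equals
$$\langle\omega_k,v_k\rangle-\langle\omega_{k_1},v_{k_1}\rangle-\sum_{j=k_1}^{k-1}\langle\omega_{j+1}-\omega_j,v_{j+1}\rangle=\mathcal O(\beta+\alpha^2t).$$
So this sum is $\mathcal O(B)$, and $s_k-s_{k_1}=\alpha(k-k_1)\tau/2+\mathcal O(B)$. Together with (9), this proves the first claim.

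*Step 4: $h$ rises.* By Step 2, $|v|$ decreases by at least $\tau/20$ per step while $|v|\ge\beta$, and it stays below $\beta$ afterwards. Hence $|v_k|\le\max\{|v_0|-t/20,\beta\}$, and so $\psi_0-\psi_k\ge A/20-2\beta$.

We also have $|\psi_0-\psi_k|=\mathcal O(t)$ and $A\le t$. The two bounds together give $\psi_0-\psi_k\ge A/20-\mathcal O(B)$. Finally,
$$h_k-h_0=(u_k-u_0)-\alpha(s_k-s_0)+(\psi_0-\psi_k)\ge A/20-\mathcal O(\alpha A+B),$$
which proves the second claim. ∎

### B.2 Choosing the Speed of Rotation

Put $X_i=1/\gamma_i=T_i/S$ and
$$J(\theta)=\sum_iw_i\gamma_i\big(e^{\mathbf i\theta X_i}-1\big),\qquad\text{so that }|J(\theta)|\le|\theta|.$$
If client $i$ moves along the helix through the angle $\theta X_i$, the server advances $s$ by $\theta$ and moves $z$ by $e^{\mathbf is}J(\theta)$ on average. The next lemma finds a $\theta$ for which these two motions disagree.

**Lemma B.3.** *Suppose that (4) holds and $LS\ge96/\rho_\gamma$. There are $\theta\in(0,224/\rho_\gamma]$ and $\zeta\in\{1,1+\mathbf i\}$ such that, for all $v\in\mathbb C$,*
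$$|v+1+J(\theta)-\zeta e^{\mathbf i\theta}|-|v+1-\zeta|\ge\frac{\rho_\gamma\theta}8-64M(v),$$
*where $M(v)=\sum_iw_i\min\{\gamma_i|v|,\theta\}$.*

*Proof.* Let $X_{\rm med}$ be a median of $X_I$.

*Case 1: $X_{\rm med}\le16$.* Take $\zeta=1$. Put $D(\theta)=J(\theta)-(e^{\mathbf i\theta}-1)$ and $D_*=\sup_{\theta\ne0}|D(\theta)|/|\theta|\le2$. For a standard Gaussian $Z$, $0<t\le1$ and real $x$,
$$\mathbb E\big[(1-\mathbf itZ)e^{\mathbf iZ(x-1)/t}\big]=x\,e^{-(x-1)^2/(2t^2)}.$$
Applying this at $x=X_i$, $x=0$ and $x=1$ gives
$$\mathbb E\big[(1-\mathbf itZ)e^{-\mathbf iZ/t}D(Z/t)\big]=\sum_iw_ie^{-(X_i-1)^2/(2t^2)}-1.$$
The left side has modulus at most $2D_*/t$. The right side has modulus at least $(1-e^{-1/2})\Pr[|X_I-1|\ge t]$. Hence $D_*\ge0.19\rho_\gamma$. Since $|D|$ is even, some $\theta>0$ satisfies $|D(\theta)|\ge\rho_\gamma\theta/8$.

For this $\theta$, condition (4) gives
$$\frac{\rho_\gamma\theta}8\le2+\sum_iw_i\gamma_i\min\{2,\theta X_i\}\le2+6\Big(2+\frac\theta{LS}\Big)\le14+\frac{\rho_\gamma\theta}{16}.$$
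Thus $\theta\le224/\rho_\gamma$.

Clients with $\gamma_i\ge1/16$ have total weight at least $1/2$, and $|D|\le2\theta$. So $M(v)\ge\frac1{32}\min\{|v|,|D|\}$. The claim follows from $|v+D|-|v|\ge|D|-2\min\{|v|,|D|\}$.

*Case 2: $X_{\rm med}>16$.* Take $\theta=2/X_{\rm med}<1/8$ and $\zeta=1+\mathbf i$. Put $D=J(\theta)-\zeta(e^{\mathbf i\theta}-1)$, so that $|D|\le3\theta$.

We have $\gamma_i\sin(\theta X_i)\le\min\{\theta,\gamma_i\}$, and clients with $\gamma_i\le\theta/2$ have total weight at least $1/2$. Hence $\operatorname{Im}J(\theta)\le3\theta/4$, and
$$-\operatorname{Im}D\ge\sin\theta+\cos\theta-1-3\theta/4\ge\theta/8.$$
Choose a unit vector $\nu$ with $v-\mathbf i=|v-\mathbf i|\nu$. Then $|\nu+\mathbf i|\le2\min\{|v|,1\}$, so
$$|v-\mathbf i+D|-|v-\mathbf i|\ge\langle\nu,D\rangle\ge\theta/8-6\theta\min\{|v|,1\}.$$
Clients with $\gamma_i\ge\theta/2$ also have total weight at least $1/2$, so $M(v)\ge\frac\theta4\min\{|v|,1\}$. The claim follows because $\rho_\gamma\le1$. ∎

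### B.3 Proof of Part (a)

Take $\theta$ and $\zeta$ from Lemma B.3. For a small universal $c_1$ fixed below, set
$$\alpha=c_1\rho_\gamma,\qquad g=\frac{2\theta}{\alpha S},\qquad\beta=\frac{C_1g}L,\qquad C_1=\max\{117,2/c_0\}.$$
We choose the constant $C$ in the theorem large enough that $LS\ge\max\{96/\rho_\gamma,\,2C_1/\alpha^2\}$. Then $\beta\le\alpha\theta\le224c_1\le1$.

We first run Algorithm 1 on $gH$ from $x^0=(0,0,1)$. Client $i$ performs gradient descent on $H$ with step size $g\eta_i\le c_0\beta$ for time $t_i=gT_i$. Note that $\gamma_it_i=gS$ and $\alpha t_i/2=\theta X_i$.

**One round.** Condition on the current point $(h,s,z)$. Let $A_i,B_i$ be the quantities of Lemma B.2 for client $i$. Using $gS\ge\theta$ and (4), we obtain
$$\bar A:=\sum_iw_i\gamma_iA_i\ge M(v),\qquad\bar B:=\sum_iw_i\gamma_iB_i\le6\beta+\alpha^2gS\le8\alpha\theta.$$
By Lemma B.2, client $i$ changes $s$ by $\theta X_i+\mathcal O(A_i+B_i)$. It changes $z=v+e^{\mathbf is}$ by $e^{\mathbf is}(e^{\mathbf i\theta X_i}-1)+\mathcal O(A_i+B_i)$. Since $\sum_i\lambda_i=1$ and $\mathbb E\lambda=w$, the next server point satisfies
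$$\mathbb Eh^+-h\ge\bar A/40-\mathcal O(\bar B),$$
$$\mathbb E|s^+-s-\theta|=\mathcal O(\bar A+\bar B),\qquad\mathbb Ez^+=z+e^{\mathbf is}J(\theta)+\mathcal O(\bar A+\bar B).$$

Define $\phi(x)=|z-\zeta e^{\mathbf is}|-|1-\zeta|$, so that $\phi\le|v|$. Jensen's inequality gives
$$\mathbb E|z^+-\zeta e^{\mathbf is^+}|\ge|e^{-\mathbf is}v+1+J(\theta)-\zeta e^{\mathbf i\theta}|-\mathcal O(\bar A+\bar B).$$
Lemma B.3, applied to $e^{-\mathbf is}v$, then yields
$$\mathbb E\phi(x^+)-\phi(x)\ge\rho_\gamma\theta/8-\mathcal O(\bar A+\bar B).$$

Put $Y=h+\kappa\phi$. None of the hidden constants so far depends on $c_1$. First choose a universal $\kappa\in(0,1/4]$ for which the coefficient of $\bar A$ in the drift of $Y$ is non-negative. Then choose $c_1$ small enough that
$$\mathbb EY(x^+)-Y(x)\ge\frac{\kappa\rho_\gamma\theta}8-\mathcal O(\alpha\theta)\ge\frac{\kappa\rho_\gamma\theta}{16}=\mu gS,\qquad\mu=\frac{\kappa c_1\rho_\gamma^2}{32}.\tag{10}$$

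**All rounds.** By Lemma B.1, $H\ge Y$ and $\|x^+-x\|\le7gS$. The function $Y$ is $2$-Lipschitz, so its increments have size at most $14gS$. Also $Y(x^0)=0$.

By (10) and Hoeffding's lemma, $\exp(-\mu Y(x^r)/(98gS))$ is a supermartingale. The maximal inequality for non-negative supermartingales shows that, with probability at least $1-1/e$,
$$H(x^r)\ge Y(x^r)\ge-98gS/\mu\qquad\text{for all }r.\tag{11}$$
The strong law for bounded martingale differences also gives $Y(x^r)\to\infty$ almost surely.

A local run lowers $H$ by at most $49gT_i$. We have $T_i\le2K/L$, and hence (4) gives $S\le12K/L$. On the event (11), every local iterate therefore satisfies $H\ge-\Lambda$, where
$$\Lambda=\frac{C_2gK}{\rho_\gamma^2L}$$
for a universal $C_2\ge C_1$. In particular, $\Lambda\ge\beta$.

**Truncation.** Replace $gH$ by $g\Lambda\chi(H/\Lambda)$. On the event (11), this changes no iterate. The new Hessian has norm at most $g(19/\beta+98/\Lambda)\le L$. Since $H(x^0)\le4\beta$, the initial gap is at most $6g\Lambda$.

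Dilate with $\ell^2=F/(6g\Lambda)$. The result is a homogeneous instance. On the event (11), the loss tends to infinity almost surely, and by Lemma B.1 every local iterate satisfies
$$\|\nabla f\|^2\ge\frac{\ell^2g^2\alpha^2}4=\frac{c_1^2}{24C_2}\cdot\frac{\rho_\gamma^4LF}K.\qquad∎$$

### B.4 Proof of Part (b)

Since $R\ge K/\rho_\gamma^2\ge K\ge E$, each of the following cases gives $\mathcal E_R=\Omega(\rho_\gamma^2LF/R)$.

- If (4) fails, apply Lemma A.1.
- If (4) holds and $LS\ge C/\rho_\gamma^2$, apply part (a).
- If $LS<C/\rho_\gamma^2$, apply Lemma A.2, where $W=\mathcal O(R/(\rho_\gamma^2L))$.

Lemma A.1 also gives an instance with $\mathcal E_R\ge LF/(RE)$. The harder of the two instances proves the claim. ∎

## C Convergence Analysis with MVR (Proof of Theorem 5.2)

For a sufficiently small universal $c$, take
$$S\le\frac c{\delta+L/E+\varepsilon^2L},\qquad a=\max\Big\{\frac{\delta^2S^2}c,\frac1R\Big\}\le1.$$
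Until $c$ is fixed below, the hidden constants do not depend on it. Note that $T_i\le2S$, so $LT_i/E\le2c$.

**One round.** Let $i$ be the sampled client, and drop the round index. The client runs random reshuffling on the functions
$$\tilde f_j(y)=f_{ij}(y)+(1-a)\langle m-\nabla f_{ij}(x),y\rangle.$$
They are $L$-smooth, and their gradients have variance at most $4\sigma_i^2$. Let $\tilde f$ be their average. Then $\tilde f-f$ is $\delta$-smooth, and its gradient at $x$ is
$$b=(1-a)(m-\nabla f(x))+a(\nabla f_i(x)-\nabla f(x)).$$
Writing $M_r=\mathbb E\|m^r-\nabla f(x^r)\|^2$, we have $\mathbb E\|b\|^2\le2M_r+2a^2G^2$.

Regard each epoch as one step of Lemma A.3, with $k=E$ and $\tau=T_i/E$. Put $P_r=\mathbb EP$ and $\nu=L^2S^2\sigma^2/E^2$. Lemma A.4 and $\|\nabla\tilde f(y_e)\|^2\le2\|d_e\|^2+2\|\xi_e\|^2$ give $\mathbb E\Xi\le32c^2(P_r+\mathbb E\Xi)+64\nu$. Hence
$$\mathbb E\Xi=\mathcal O(c^2P_r+\nu).\tag{12}$$

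If $\varepsilon\le1/40$, Lemma A.3(a) applies, because $x^+-y_E=(\gamma_i-1)(y_E-x)$ and $\varepsilon^2LT_i\le2c$. In this case $T_i\in[S/2,2S]$. If $\varepsilon>1/40$, then $LS\le1600c$ and Lemma A.3(b) applies. In both cases,
$$\tilde f(x^+)-\tilde f(x)\le-SP/16+4S\Xi.$$
Since $\|x^+-x\|\le S\sqrt P$, replacing $\tilde f$ by $f$ adds at most $S\|b\|\sqrt P+\delta S^2P/2$ to the right side. Using $\|b\|\sqrt P\le P/64+16\|b\|^2$ and (12), we obtain
$$\mathbb Ef(x^{r+1})-\mathbb Ef(x^r)\le-\frac S{32}P_r+\mathcal O\big(S(M_r+a^2G^2+\nu)\big).\tag{13}$$

**Momentum error.** Let $i'$ be the client of round $r+1$, and put $\varphi=f_{i'}-f$. Then
$$m^{r+1}-\nabla f(x^{r+1})=(1-a)(m^r-\nabla f(x^r))+a\nabla\varphi(x^{r+1})+(1-a)\big(\nabla\varphi(x^{r+1})-\nabla\varphi(x^r)\big).$$
The last two terms have mean zero given the past. Therefore
$$M_{r+1}\le(1-a)M_r+2a^2G^2+2\delta^2S^2P_r.$$
Let $\bar M$ and $\bar P$ be the averages over $0\le r<R$. Since $M_0\le G^2/R$, the choice of $a$ gives
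$$\bar M\le3aG^2+2c\bar P.$$

**The rate.** Sum (13), and fix $c$ small enough to absorb the term $2c\bar P$. This gives
$$\bar P+\bar M=\mathcal O\big(F/(SR)+aG^2+\nu\big).$$
At the start of each epoch, $\|\nabla f(y_e)\|\le\|d_e\|+\|\xi_e\|+\|b\|+2\delta S\sqrt P$. Consequently
$$\mathcal E_R=\mathcal O\Big(\frac F{SR}+S^2V+\frac{G^2}R\Big),\qquad V=\delta^2G^2+\frac{L^2\sigma^2}{E^2}.$$
Take $S$ to be the minimum of its upper limit and $(F/(RV))^{1/3}$, where the latter is $+\infty$ if $V=0$. ∎

## D Full Participation (Proof of Theorem 5.4)

Put $K_i=EN_i$ and $\rho'=\min\{N_1,N_2-N_1\}/N_2$. With $t=N_1/N_2$ we have $\rho=2t(1-t)/(1+t)^3$, so $\rho'/8\le\rho\le2\rho'$.

On a homogeneous instance, both clients follow the same gradient descent trajectory $y_0=x,y_1,\dots$. Moreover, $w_1\gamma_1=w_2\gamma_2=S/(T_1+T_2)$. Hence
$$x^+=x+\frac S{T_1+T_2}\big(y_{K_1}+y_{K_2}-2x\big).\tag{14}$$

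### D.1 A Non-Stationary Fixed Point

We prescribe gradients along a curve and extend them to the plane, in the manner of Whitney's extension theorem. Let
$$\Gamma(s)=\big(s^2-\tfrac53s,\;s^3-3s\big).$$
Then $\Gamma(0)=0$ and $\Gamma(1)+\Gamma(2)=0$, and $\Gamma'$ never vanishes. If $\Gamma(s)=\Gamma(s')$ with $s\ne s'$, then $s+s'=5/3$ and $ss'=-2/9$. Thus $\Gamma$ embeds $[0,2]$ in the plane.

We can therefore fix compactly supported $C^\infty$ functions $\pi,\vartheta:\mathbb R^2\to\mathbb R$ such that $\pi(\Gamma(s))=s$ for $s\in[0,2]$ and $\vartheta=1$ near this arc. Also fix a $C^\infty$ function $b:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$.

For $\Lambda\le1/(4\eta)$ and $\epsilon_1,\epsilon_2\in[0,1]$, define
$$V(s)=\Lambda\big(1-\epsilon_1b(s)-\epsilon_2b(s-1)\big),$$
$$U(s)=\frac{\Gamma(s)-\Gamma(s+\eta V(s))}\eta=-V(s)\int_0^1\Gamma'(s+t\eta V(s))\,dt,$$
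$$f(x)=\vartheta(x)\left[\int_0^{\pi(x)}\langle U(s),\Gamma'(s)\rangle\,ds+\big\langle U(\pi(x)),\,x-\Gamma(\pi(x))\big\rangle\right].$$

On the arc, the terms of $\nabla f$ that contain $\nabla\pi$ cancel, so $\nabla f(\Gamma(s))=U(s)$. On the bounded range of $\pi$, the functions $U,U',U''$ are $\mathcal O(\Lambda)$, uniformly in $\eta,\epsilon_1,\epsilon_2$. Hence $|f|$ and $\|\nabla^2f\|$ are at most $C_3\Lambda$ for a universal $C_3\ge8$. Take $\Lambda=L/C_3$, which satisfies $\eta\Lambda\le1/4$.

Gradient descent from $0$ visits $y_k=\Gamma(s_k)$, where $s_0=0$ and $s_{k+1}=s_k+\eta V(s_k)$, as long as this non-decreasing sequence stays in $[0,2]$. With $C=C_3$, the hypothesis of part (a) says that $\Lambda T_1\ge1$ and $\Lambda(T_2-T_1)\ge1$.

First set $\epsilon_2=0$. For $\epsilon_1=0$ we have $s_{K_1}=\Lambda T_1\ge1$. For $\epsilon_1=1$ we have $s_{K_1}\le2/3$, because the steps are at most $1/4$ and $V$ vanishes on $[\frac13,\frac23]$. By continuity, some $\epsilon_1$ gives $s_{K_1}=1$.

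Changing $\epsilon_2$ does not affect $V$ on $[0,1]$. The same argument therefore gives an $\epsilon_2$ with $s_{K_2}=2$. By (14), $x^0=0$ is a fixed point for every $S$.

The second coordinate of $\Gamma'$ is at most $-2$ on $[0,\frac14]$, so $\|\nabla f(0)\|\ge2\Lambda$. The initial gap is at most $2C_3\Lambda$. Dilating with $\ell^2=F/(2C_3\Lambda)$ gives $\|\nabla f(x^0)\|^2\ge2LF/C_3^2$. This proves part (a). ∎

### D.2 The Rate

**Lower bound.** If $L\rho'T_2\ge C_3$ or (4) fails, then part (a) or Lemma A.1 gives $\mathcal E_R=\Omega(LF/E)$. This suffices because $R\ge E$.

Otherwise, (4) and $w_2\ge1/2$ imply
$$S\le12\max\{T_2,1/L\}=\mathcal O\big(1/(\rho'L)\big).$$
Lemma A.2 then gives $\mathcal E_R=\Omega(\rho'LF/R)$, and Lemma A.1 supplies the term $LF/(RE)$.

**Upper bound.** For a small universal $c$, choose $\eta$ so that
$$T:=T_2=\frac c{L(\rho'+1/E)}.$$
Set $S=T_1+T_2$ if $N_1\le N_2/2$, and $S=(T_1+T_2)/2$ otherwise. By (14), $x^+-y_{K_2}$ equals $y_{K_1}-y_0$ in the first case and $(y_{K_1}-y_{K_2})/2$ in the second.

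Let $P$ be the average of $\|\nabla f(y_k)\|^2$ over $0\le k<K_2$. In both cases, Cauchy–Schwarz gives $\|x^+-y_{K_2}\|\le\sqrt{\rho'}\,T\sqrt P$. Each round then lowers $f$ by $\Omega(TP)$:

- If $\rho'\le1/800$, apply Lemma A.3(a) with $\varepsilon^2=\rho'$ and $\Xi=0$.
- If $\rho'>1/800$, then $LT\le800c$, so every $\nabla f(y_k)$ is within $\frac12\|\nabla f(x)\|$ of $\nabla f(x)$. The server update is $-S$ times a convex combination of these gradients, with $S\in[T/2,2T]$. Smoothness gives a decrease of at least $S\|\nabla f(x)\|^2/4=\Omega(TP)$.

Finally, $L\eta N_2\le c$, so the gradient norm changes by at most a constant factor within an epoch. In each round, the average over the epoch starts of client $i$ is therefore $\mathcal O(PN_2/N_i)$. Since $w_i\le N_i/N_2$, the round contributes $\mathcal O(P/R)$ to $\mathcal E_R$. Summing the decreases gives
$$\mathcal E_R=\mathcal O\Big(\frac F{TR}\Big)=\mathcal O\Big(\Big(\rho+\frac1E\Big)\frac{LF}R\Big).\qquad∎$$
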